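\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sym}{\mathcal{O}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Can the omitted components be seen in a principal component score plot?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal component score plot shows two or three components, but high-dimensional data often carry more pervasive signals than that. Hellton and Thoresen showed that the sample plot is then a linear image of the population plot plus a noise term of order $n^{-1/2}$, caused by the omitted signals. We ask whether this noise can be seen. For smoothly distributed scores, we find the limit of the likelihood ratio between the entire sample plot and the entire population plot, as sample size and dimension grow at arbitrary rates. The two are always mutually contiguous, but their total variation distance tends to an explicit constant that is typically positive. For almost all signal strengths, it vanishes exactly when the omitted scores have zero regression on what is plotted, which fails for clusters and horseshoes. The noise then bends the plot, and tests lose their level however large the sample. We also find the exact local minimax distance over all ways of producing a plot, which shows when no other method can remove the bending.
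\end{abstract}

\section{Introduction}
In principal component analysis (PCA) of high-dimensional data, the first output to be examined is usually a scatter plot of a few principal component (PC) scores. Analysts look for groups, skewness and outliers, colour the points by a phenotype, and follow up with formal tests. In doing so they treat the $n$ points as independent draws from the distribution of the population scores.

\citet{ht} gave a justification for this practice. When $m$ eigenvalues grow linearly with the dimension $p$, as they do for pervasive signals, the first $m$ sample scores converge to a scaled and rotated copy of the population scores. If only two of the $m$ components are plotted, the others contribute an additional noise term. Its variance is of order $1/n$, and it was therefore regarded as negligible.

A plot with $n$ points, however, resolves features of size $n^{-1/2}$, so the size of the noise does not settle whether it can be seen. We put the question as a line-up, in the spirit of \citet{buja}. A viewer who knows the population is shown either the sample plot or the population plot, after an arbitrary linear change of axes. How well can the viewer tell which is which?

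We answer this by deriving the limit of the likelihood ratio between the two plots (Theorem~\ref{main}). It is governed by finitely many explicit inflation factors, and it has three consequences. First, whatever holds with probability tending to one for the population plot also holds for the sample plot. Second, the viewer nevertheless keeps a fixed advantage over guessing as $n\to\infty$. For almost all signal strengths, this happens precisely when the omitted scores have a non-zero regression on the plotted scores and labels (Theorem~\ref{dichotomy}). Third, the inflation factors above one are unavoidable: they determine the local minimax error over all plotting methods (Theorem~\ref{minimax}).

We first fix notation and review earlier work, and then describe the mechanism, which we call bending. The theorems follow, together with their implications in three cases. All proofs are in the Appendix.

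\section{Principal component score plots}
\subsection{Methods and notation}
Let $X=[x_1,\dots,x_n]$ have independent and identically distributed columns in $\R^p$, with mean zero, covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and eigenvectors $v_j$. The standardized population scores are $z_{ij}=v_j^Tx_i/\sqrt{\lambda_j}$. They are uncorrelated, but need not be independent. The $j$th vector of standardized sample scores is $\sqrt n$ times the $j$th eigenvector of $X^TX$.

The first $m$ signals are pervasive: $\lambda_j=\sigma_j^2p$ with $\sigma_1^2>\dots>\sigma_m^2>0$. We plot the $k$ components in a set $J\subset\{1,\dots,m\}$ and omit those in $J'=\{1,\dots,m\}\setminus J$. Write
\[z_i=(z_{ij})_{j\in J},\qquad w_i=(z_{il})_{l\in J'},\qquad e_i=(\sqrt{\lambda_l}\,z_{il})_{l>m}\]
for the plotted scores, the omitted pervasive scores and the remainder. Each observation may carry a label $c_i$ in a Euclidean space, such as a group or a response, the pairs $(x_i,c_i)$ being independent and identically distributed. An unlabelled plot has constant $c_i$. We write $(z,w,e,c)$ for a generic observation, with coordinates $z_j$ and $w_l$, and $Z$ and $W$ for the matrices with rows $z_i^T$ and $w_i^T$.

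\begin{definition}[Plot]
The plot of an $n\times k$ matrix of rank $k$ is its column space together with the labels $c_1,\dots,c_n$. We denote by $P_n$ the distribution of the plot of $Z$, and by $\hat P_n$ that of the plot of the sample scores with indices in $J$.
\end{definition}

Two configurations of points have the same column space exactly when one is an invertible linear image of the other. Thus the definition discards scaling and rotation, and keeps everything else. With equal prior odds, the best viewer in the line-up is right with probability $\{1+\tv(\hat P_n,P_n)\}/2$, where $\tv$ is the total variation distance.

\subsection{Summary of earlier results}
\citet{lee} found the limiting correlation between sample and population scores when $p/n$ converges. \citet{shen} showed that very strong signals give rescaled scores for fixed $n$. \citet{ht} obtained the scaling and rotation for pervasive signals, and \citet{jung} studied how to adjust for this bias. \citet{bernstein} give a related decomposition of the eigenvector error. For normal scores, the noise in coordinate $j\in J$ of the plot has asymptotic variance $n^{-1}\sum_{l\in J'}b_{jl}^2$ \citep{ht}, where
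\begin{equation}\label{b}
b_{jl}=\frac{\sigma_l^2}{\sigma_j^2-\sigma_l^2}.
\end{equation}

In factor analysis, \citet{bn06} gave conditions under which estimated factors can be treated as observed in a regression. \citet{bn23} and \citet{fan} give average and row-wise error bounds and normal approximations for weaker factors. In these papers all pervasive factors are extracted, so the noise studied here does not arise. For normal data without labels, $\hat P_n=P_n$ by rotational invariance, the principle behind the exact tests of \citet{lauter}.

For a single smooth statistic, the effect of estimating the eigenvectors can be computed by combining the expansion of \citet{davis} with the classical correction for estimated parameters \citep{durbin,randles}. This gives the variance formula \eqref{theta} below. It says nothing about irregular features of the plot, about the best possible viewer, or about methods other than PCA. To our knowledge, these questions have not been addressed.

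\section{Omitted signals and bending}
Write $\G_ng=n^{-1/2}\sum_i(g_i-\E g)$ for a function $g$ of one observation. To first order, and up to a linear map, the sample plot moves point $i$ in direction $j$ by
\begin{equation}\label{noise}
n^{-1/2}\sum_{l\in J'}b_{jl}\,\G_n(z_jw_l)\,w_{il}.
\end{equation}
We use this expression only as motivation. Split $w_i$ into its regression $\E(w_i\mid z_i,c_i)$ and a residual. The residuals jitter the points separately, and their effects average out. The regression moves neighbouring points with the same label in the same direction. Since $w$ is uncorrelated with $z$, this movement is not linear in $z$: it bends the plot. Moreover, the amount of bending, $\G_n(z_jw_l)$, depends on the points being moved.

\begin{definition}[Curvature]
The population is flat over the plot if $\E(w\mid z,c)=0$ almost surely, and curved otherwise.
\end{definition}

\subsection{Example 1: Subpopulations}
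Let $c$ indicate one of finitely many subpopulations, and let
\[z=a(c)+\varsigma y,\qquad w=w(c),\]
where $y\sim\N(0,I_k)$ is independent of $c$ and $0<\varsigma<1$. The centres are standardized so that $(z,w)$ has mean zero and identity covariance. Four genetic populations displayed in two dimensions are a typical instance. The population is curved whenever a signal is omitted.

\subsection{Example 2: A horseshoe}
Data that vary along one gradient tend to have a second score that is roughly quadratic in the first \citep{diaconis,novembre}. A simple version has $m=2$, $J=\{1\}$, no labels, and
\[z=\sqrt\rho\,y+\sqrt{1-\rho}\,y',\qquad w=(y^2-1)/\sqrt2,\]
with $y,y'$ independent standard normal and $0<\rho<1$. The plotted score is exactly normal, but $\E(w\mid z)=\rho(z^2-1)/\sqrt2$.

\section{Asymptotic results for the sample plot}
We let $n,p\to\infty$ at arbitrary relative rates, with $m$, $J$ and the $\sigma_j$ fixed, under two conditions.
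\begin{itemize}
\item[(C1)] The standardized scores have uniformly bounded fourth moments, $\sum_{l>m}\lambda_l=O(p)$ and $\sum_{l>m}\lambda_l^2=o(p^2)$.
\item[(C2)] There is a random vector $\omega$, of which $w$ and $c$ are fixed functions, such that the distribution of $(z,\omega)$ does not depend on $p$. Given $(\omega,e)$, the vector $z$ has a positive density $f(\cdot\mid\omega)$, and $\log f$ has a continuous Hessian in $z$, with norm bounded by a constant $\kappa$.
\end{itemize}
The eigenvalue conditions in (C1) follow from those of \citet{ht}, and no mixing is required. The case $e=0$, their limit as $p\to\infty$ for fixed $n$, is included. Condition (C2) is an additional smoothness assumption. It holds for any fixed population structure once the plotted scores contain an independent normal term, however small. In particular it holds in both examples, with $\omega=c$ and $\omega=y$, if $e$ is an independent remainder. Some smoothness is needed, since discrete scores have ties that an arbitrarily small jitter destroys.

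\subsection{The likelihood ratio}
A \emph{test function} is a smooth function that has mean zero and is constant outside a compact set. Let $\V$ be the closure in $L^2$, with inner product $\langle\cdot,\cdot\rangle$, of the test functions $g(z,c)$ for which $\E(\nabla_zg\,z^T)=0$. For these, $\G_ng$ is insensitive to small linear changes of axes. Define a symmetric operator $\Theta$ on $\V$ by
\begin{equation}\label{theta}
\langle g,\Theta g\rangle=\var\Big\{g+\sum_{j\in J}\sum_{l\in J'}b_{jl}\,\E(w_l\,\partial_jg)\,z_jw_l\Big\}.
\end{equation}
We show in the Appendix that $\Theta$ is positive definite and that $\Theta-I$ has rank $r\le2k(m-k)$. We call the eigenvalues $\theta_1,\dots,\theta_r$ that differ from one the \emph{inflation factors}, and denote orthonormal eigenfunctions by $g_1,\dots,g_r$.

Let $\Sym$ be the compact group of orthogonal $k\times k$ matrices $O$ such that $(Oz,c)$ has the same distribution as $(z,c)$. Let $dO$ be its Haar probability measure, and put $(g\circ O)(z,c)=g(Oz,c)$. Finally, let $\G$ be the centred Gaussian process with $\E(\G g\,\G g')=\langle g,g'\rangle$.

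\begin{theorem}\label{main}
Under (C1) and (C2), the likelihood ratio $d\hat P_n/dP_n$ converges in distribution under $P_n$ to
\[\Lambda=\int_{\Sym}\ \prod_{s=1}^r\theta_s^{-1/2}\exp\Big[\tfrac12(1-\theta_s^{-1})\{\G(g_s\circ O)\}^2\Big]\,dO.\]
Consequently $\hat P_n$ and $P_n$ are mutually contiguous, and $\tv(\hat P_n,P_n)\to\Delta=\frac12\E|\Lambda-1|<1$. If $\Sym=\{I\}$, then
\[\Delta=\tv\big\{\N(0,\diag(\theta_1,\dots,\theta_r)),\ \N(0,I_r)\big\}.\]
\end{theorem}

Thus, apart from the averaging over symmetries, the whole difference between the two plots is a change in the variances of $r$ sample averages. Contiguity supports the qualitative use of the plot. For example, any linearly invariant rule that finds the correct number of clusters from the population scores with probability tending to one also does so from the sample scores. The rule need not be continuous. The effect on significance levels is as follows.

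\begin{corollary}\label{level}
Assume (C1) and (C2), and put $\theta_*=\max(1,\theta_1,\dots,\theta_r)$.
\begin{itemize}
\item[(a)] Suppose a function of the population plot equals $\phi(\G_ng)+o_P(1)$, with $g\in\V$ and $\phi$ continuous. On the sample plot it converges in distribution to $\phi(N)$, where $N\sim\N(0,\langle g,\Theta g\rangle)$.
\item[(b)] For $0<q<1/\theta_*$ there is a constant $C_q$, not depending on $\alpha$, such that all tests of asymptotic level $\alpha$ under $P_n$ have asymptotic level at most $C_q\alpha^q$ under $\hat P_n$. If $\Sym=\{I\}$, the worst level is $\alpha^{1/\theta_*+o(1)}$ as $\alpha\to0$.
\end{itemize}
\end{corollary}

\subsection{When the omitted signals can be seen}
\begin{theorem}\label{dichotomy}
Under (C1) and (C2), $\Delta=0$ if and only if $\Theta=I$. If the population is flat, then $\Delta=0$ for all signal strengths. If it is curved and $k\le3$, then $\Delta>0$ for all $(\sigma_1^2,\dots,\sigma_m^2)$ outside the zero set of a non-zero polynomial.
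\end{theorem}

The criterion lies strictly between zero correlation, which PCA guarantees, and independence. In particular, the conditional variance of the omitted scores may depend on the plotted ones without being seen.

\subsection{Whether another method can do better}
We now replace PCA by an arbitrary \emph{plotting rule}: a randomized map $\mathcal R$ from the data and labels to a plot. The rule may know a reference population, but must also work for nearby ones. We take $e=0$, so that the data amount to the vectors $(z_i,w_i,c_i)$.

For a test function $h(z,w,c)$, consider the population with density $1+h/\sqrt n$ relative to the reference. Let $Q_{n,h}$ be the distribution of $n$ observations from it. Let $P_{n,h}$ be the distribution of their population plot, formed by projecting on the covariance eigenvectors of this population.

\begin{theorem}\label{minimax}
Assume (C1), (C2), $e=0$ and $\Sym=\{I\}$. With $H$ ranging over finite sets of test functions,
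\[\sup_H\ \lim_{n\to\infty}\ \inf_{\mathcal R}\ \max_{h\in H}\ \tv(\mathcal RQ_{n,h},P_{n,h})
=\tv\big\{\N(0,\diag(\theta_1\vee1,\dots,\theta_r\vee1)),\ \N(0,I_r)\big\}.\]
\end{theorem}

Comparison with Theorem~\ref{main} shows that inflation factors below one can be corrected locally, while those above one cannot. If some $\theta_s>1$, then $n$ observations do not contain enough information to imitate $n$ points of the population plot.

\section{Implications for visualization}
\citet{ht} sort the linear distortions of a plot into scalings, rotations and saddle points. Bending is a further distortion of the same order, and no change of axes undoes it.

\subsection{Case I: Flat populations}
Suppose the omitted scores are independent of the plotted scores and the labels, or that the plot is unlabelled and $(z,w)$ is spherically distributed. Then the population is flat and $\Delta=0$. Every linearly invariant procedure, including visual inspection, has asymptotically the same distribution on the two plots.

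\subsection{Case II: Subpopulations}
In Example 1 we have $\Sym=\{I\}$, since the labelled centres span $\R^k$. The function $g=y_jw_l$ is a contrast between the group centroids along axis $j$. It has unit variance and belongs to $\V$, because $\E\{w\,a(c)^T\}=0$. Formula \eqref{theta} gives
\[\langle g,\Theta g\rangle=(1+b_{jl})^2+b_{jl}^2\,\E\{a_j(c)^2w_l^2\}/\varsigma^2.\]
Suppose that $g'=a_j(c)w_l$ is not identically zero. Then $g'\in\V$, and
\[\langle g',(\Theta-I)g'\rangle=0,\qquad\langle g,(\Theta-I)g'\rangle=b_{jl}\|g'\|^2/\varsigma\ne0.\]
Hence $\Theta-I$ is indefinite and $\theta_*>1$. The bending is visible for all signal strengths, and no method can remove it. If $\varsigma\to0$ with $\|g'\|$ bounded away from zero, then $\theta_*\to\infty$, and both $\Delta$ and the minimax distance tend to one. The tighter the clusters, the more their spread understates the uncertainty in their relative positions.

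\subsection{Case III: Horseshoe}
In Example 2, the standardized sample skewness of the population scores is $\G_ng+o_P(1)$ with $g=(z^3-3z)/\sqrt6\in\V$. Its absolute value is a function of the plot. Here $\E(w\,\partial g)=\E(gzw)=\sqrt3\rho$ and $\E(z^2w^2)=1+4\rho$, so that
\[\langle g,\Theta g\rangle=1+6b_{12}\rho^2+3b_{12}^2\rho^2(1+4\rho).\]
For $\sigma_1^2=3\sigma_2^2$ and $\rho=0.9$ this equals $6.22$. The two-sided skewness test at nominal level $0.05$, applied to the first sample scores, then rejects normality with limiting probability $0.43$. Yet the first population scores are exactly normal and are estimated consistently.

\section{Discussion}
The omitted signals move each point by a vanishing amount, but for curved populations their effect on the distribution of the whole plot persists. Conclusions that become certain as the sample grows remain valid. Significance levels and standard errors computed as if the points were independent need not. This bears on the closing question of \citet{ht} about clustering and regression, since a response can be included as a label. For an asymptotically linear statistic, \eqref{theta} gives the corrected variance.

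Some questions remain. We have no rate of convergence in Theorem~\ref{main}, and we have kept $m$ fixed and the data uncentred. We do not know whether the exceptional signal strengths in Theorem~\ref{dichotomy} can occur, or whether the restriction $k\le3$ is needed. Finally, the rule attaining the bound in Theorem~\ref{minimax} depends on the reference population. It shows that the bound is sharp, and is not a practical proposal.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{main} and Corollary \ref{level}}
We replace the sample scores by a linear function of $Z$, expand the resulting likelihood ratio, and then condition on the plot. Constants $C$ do not depend on $n$ or $p$. For matrices and linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert--Schmidt norm.

\subsection{Preliminaries}
Put $\psi=\nabla_z\log f(z\mid\omega)$. Integrating $f(z+t\mid\omega)\ge f(z\mid\omega)\exp(t^T\psi-\kappa|t|^2/2)$ gives $\E(e^{t^T\psi}\mid\omega,e)\le e^{\kappa|t|^2/2}$, so all conditional moments of $\psi$ are bounded. Also, $\E(\nabla_zg+g\psi\mid\omega,e)=0$ for continuously differentiable $g$ whenever $g$, $\nabla_zg$ and $g\psi$ are integrable.

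Let $\mathcal H$ be the space of square integrable functions of $(z,\omega)$ with mean zero. For $j\in J$, $l\in J'$ and a $k\times k$ matrix $A$, it contains
\[\xi_{jl}=-\psi_jw_l,\qquad\eta_{jl}=z_jw_l,\qquad\nu_A=-\psi^TAz-\tr A,\qquad\bar\nu_A=\E(\nu_A\mid z,c).\]
Integration by parts gives
\begin{equation}\label{parts}
\langle g,\xi_{jl}\rangle=\E(w_l\partial_jg),\qquad\langle g,\nu_A\rangle=\E(\nabla_zg^TAz),\qquad\langle\xi_{jl},\eta_{j'l'}\rangle=\delta_{jj'}\delta_{ll'}.
\end{equation}
A dense subspace meets a closed subspace of finite codimension in a dense subset of it. Hence $\V$ is the orthogonal complement of the $\bar\nu_A$ among the functions of $(z,c)$ in $\mathcal H$. Let $\Pi$ be the projection from $\mathcal H$ onto $\V$. The maps $g\mapsto g\circ O$, $O\in\Sym$, are isometries of $\V$.

Put $\gamma_{jl}=\sigma_l^2/\sigma_j^2$, so that $b_{jl}(1-\gamma_{jl})=\gamma_{jl}$. By \eqref{parts}, the operators
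\[Tg=g+\sum_{j,l}b_{jl}\langle g,\xi_{jl}\rangle\eta_{jl},\qquad T^{-1}g=g-\sum_{j,l}\gamma_{jl}\langle g,\xi_{jl}\rangle\eta_{jl}\]
on $\mathcal H$ are inverse to each other, and \eqref{theta} reads $\langle g,\Theta g\rangle=\|Tg\|^2$. Thus $\Theta=\Pi T^*T|_{\V}$ is positive definite, and the range of $\Theta-I$ lies in the span of the $\Pi\xi_{jl}$ and $\Pi\eta_{jl}$.

We use the following expansion repeatedly. Let $d_i=n^{-1/2}u(z_i,\omega_i)a_n+r_i$, where $u$ is a square integrable matrix-valued function, $a_n=O_P(1)$ and $\sum_i|r_i|^2=o_P(1)$. Then
\begin{equation}\label{taylor}
\sum_i\log\frac{f(z_i+d_i\mid\omega_i)}{f(z_i\mid\omega_i)}=\sum_i\psi_i^Td_i+\tfrac12a_n^T\E\{u^T(\nabla_z\psi)u\}a_n+o_P(1).
\end{equation}
Indeed, $\max_i|d_i|=o_P(1)$. The oscillation of $\nabla_z\psi$ on a ball of radius $\epsilon$ around $z$ is at most $2\kappa$ and tends to zero with $\epsilon$. So \eqref{taylor} follows from Taylor's formula, the law of large numbers and dominated convergence. Both $a_n$ and $r_i$ may depend on the whole sample.

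\subsection{Linearization}
Put $\tau=\sum_{l>m}\lambda_l$, $D=\diag(\sigma_j^2)_{j\in J}$ and $D'=\diag(\sigma_l^2)_{l\in J'}$. The sample score vectors are eigenvectors of
\[S=\frac{X^TX-\tau I}{np}=\frac1nZDZ^T+K,\qquad K=\frac1nWD'W^T+K_0,\qquad(K_0)_{ii'}=\frac{e_i^Te_{i'}-\tau\delta_{ii'}}{np}.\]

\begin{lemma}\label{tail}
The quantities $\|K_0\|_F$, $\tr K_0$, $\|K_0Z\|_F$ and $\sum_{i,i'}(K_0)_{ii'}\psi_i^TD^{-1}z_{i'}$ are all $o_P(1)$.
\end{lemma}
\begin{proof}
Let $\epsilon_p=p^{-2}\sum_{l>m}\lambda_l^2\to0$. By (C1) and the conditional moment bound for $\psi$,
\[\E\{(e_1^Te_2)^2(1+|\psi_1|^2)(1+|z_2|^2)\}\le Cp^2\epsilon_p,\]
where the subscripts refer to two observations. Since $\E(ez^T)=\E(e\psi^T)=0$, the off-diagonal terms in each row of $K_0Z$ are uncorrelated. The off-diagonal terms in the last sum are uncorrelated unless they involve the same pair of observations. Each off-diagonal contribution therefore has second moment $O(\epsilon_p)$.

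The variables $n(K_0)_{ii}$ are independent, centred and bounded in $L^2$, by Minkowski's inequality. Hence $\sum_i(K_0)_{ii}^2$ and $(\tr K_0)^2$ are $O_P(1/n)$, while $\max_i|z_i|^2=o_P(n)$. This settles the first three claims. Finally, the variables $n(K_0)_{ii}\psi_i^TD^{-1}z_i$ are independent. They are centred because $\E(\psi z^T\mid\omega,e)=-I$, and bounded in $L^{6/5}$ by H\"older's inequality. So their average is $o_P(1)$.
\end{proof}

By Lemma~\ref{tail}, the first $m$ eigenvalues of $S$ tend in probability to $\sigma_1^2,\dots,\sigma_m^2$, and the others tend uniformly to zero. The same holds for $K$, with the limits $\sigma_l^2$, $l\in J'$. For a large constant $C_0$, the event
\[\mathcal E=\big\{\|K\|_F\le C_0,\ \|(I-K/\sigma_j^2)^{-1}\|\le C_0\text{ for all }j\in J\big\}\]
thus has probability tending to one. Both $K$ and $\mathcal E$ are determined by $\Omega=(\omega_i,e_i)_{i\le n}$. Given $\Omega$, the matrix $Z$ has density $F(Z)=\prod_if(z_i\mid\omega_i)$. For a $k\times k$ matrix $M$, define the linear map $\mathcal L_MU=U-KUMD^{-1}$ on $\R^{n\times k}$, and put
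\[L_n=1_{\mathcal E}\,|\det\mathcal L_I|\,F(\mathcal L_IZ)/F(Z).\]
This is the density of $(\mathcal L_I^{-1}Z,\Omega)$, restricted to $\mathcal E$, with respect to the distribution of $(Z,\Omega)$. Let $\F_n$ be the $\sigma$-field generated by the plot of $Z$.

\begin{lemma}\label{linear}
The total variation norm of $\hat P_n-\E(L_n\mid\F_n)\,P_n$ tends to zero.
\end{lemma}
\begin{proof}
Put $\beta(Z)=\|Z^TZ/n-I\|_F+\|KZ\|_F/\sqrt n$ and $\beta_n=n^{-1/3}$. Since $W^TZ=O_P(\sqrt n)$, Lemma~\ref{tail} gives $\beta(Z)=O_P(n^{-1/2})$.

Fix $\Omega\in\mathcal E$, take $n$ large, and consider $Z$ with $\beta(Z)<3\beta_n$. For $M$ in a fixed small ball around $I$, we have $\|\mathcal L_M^{-1}\|\le C$. Put $U=\mathcal L_M^{-1}Z$. As $\mathcal L_M$ commutes with left multiplication by $K$, we get $\|KU\|_F\le C\|KZ\|_F\le C\sqrt n\beta_n$. The same bound then holds for $\|U-Z\|_F$ and $\|\partial_MU\|$. Therefore $\Phi(M,Z)=(Z^TU/n)^{-1}$ satisfies
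\[\|\Phi-I\|\le C\beta_n,\qquad\|\partial_M\Phi\|\le C\beta_n,\qquad\|\partial_Z\Phi\|\le Cn^{-1/2}.\]
By the contraction principle and the implicit function theorem, $M=\Phi(M,Z)$ has a smooth solution $M(Z)$ with $\|M-I\|\le C\beta_n$ and $\|dM\|\le Cn^{-1/2}$. The corresponding $U(Z)$ has rank $k$ and $\|dU\|\le C$, and
\[SU=ZDM^{-1}+KU=UDM^{-1}.\]
So the columns of $U$ span an invariant subspace of $S$, with eigenvalues close to $\sigma_j^2$, $j\in J$. With probability tending to one, the plot of $U$ is therefore the sample plot.

We have $\mathcal L_IU=Z+R_0$, where $R_0=KU(M-I)D^{-1}$ and $\|R_0\|_F\le C\sqrt n\beta_n^2$. Its derivative is
\[dR_0=K(dU)(M-I)D^{-1}+KU(dM)D^{-1}.\]
The first term has Hilbert--Schmidt norm at most $C\beta_n$, because $\|K\|_F\le C_0$. The second has rank at most $k^2$ and norm at most $C\beta_n$. Now set $R=\chi(\beta/\beta_n)R_0$, where $\chi(t)=\min\{1,(2-t)_+\}$, and extend $R$ by zero. The gradient of the cut-off is at most $C/(\sqrt n\beta_n)$, so it adds to the derivative a rank-one term of norm at most $C\beta_n$. Thus $R$ is Lipschitz with compact support, $\|R\|_F\le C\sqrt n\beta_n^2$, and $\|dR\|_F\le C\beta_n\le1/2$ almost everywhere.

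It follows that $Z\mapsto Z+R(Z)$ is a bi-Lipschitz bijection. Given $\Omega$, the Kullback--Leibler divergence of the distribution of $Z+R$ from that of $Z$ is
\begin{align*}
&\E\{\log F(Z)-\log F(Z+R)-\log\det(I+dR)\}\\
&\qquad\le-\E(\nabla\log F\cdot R+\tr dR)+\E(\tfrac\kappa2\|R\|_F^2+\|dR\|_F^2)\le C(n\beta_n^4+\beta_n^2),
\end{align*}
since the first expectation on the right vanishes by integration by parts. The bound tends to zero. By Pinsker's inequality, the plots of $\mathcal L_I^{-1}(Z+R)$ and $\mathcal L_I^{-1}Z$ are close in total variation, uniformly on $\mathcal E$. The first is the plot of $U$ when $\beta(Z)\le\beta_n$. The second, restricted to $\mathcal E$, has density $\E(L_n\mid\F_n)$ with respect to $P_n$.
\end{proof}

\begin{lemma}\label{expand}
We have $L_n=\ell(\G_n)+o_P(1)$, where
\[\ell(\G)=\prod_{j,l}|1-\gamma_{jl}|\ \exp\Big\{\sum_{j,l}\gamma_{jl}\,\G\eta_{jl}\,\G\xi_{jl}-\tfrac12\Big\|\sum_{j,l}\gamma_{jl}(\G\eta_{jl})\,\xi_{jl}\Big\|^2\Big\}.\]
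Moreover, $\ell$ is the density of the process $g\mapsto\G(Tg)$ with respect to the distribution of $\G$.
\end{lemma}
\begin{proof}
We have $\det\mathcal L_I=\prod_j\det(I-K/\sigma_j^2)$. The matrix $I-WD'W^T/(n\sigma_j^2)$ has determinant tending to $\prod_l(1-\gamma_{jl})$, and inverse $I+B$ with $\|B\|_F=O_P(1)$. The remaining factor $\det\{I-(I+B)K_0/\sigma_j^2\}$ tends to one, since the trace and the Hilbert--Schmidt norm of $(I+B)K_0$ tend to zero.

Entry $(i,j)$ of $\mathcal L_IZ-Z$ is $-n^{-1/2}\sum_l\gamma_{jl}(\G_n\eta_{jl})w_{il}-(K_0ZD^{-1})_{ij}$. Apply \eqref{taylor}, with Lemma~\ref{tail} for the terms involving $K_0$, and use $\E(w_lw_{l'}\partial_j\psi_{j'})=-\langle\xi_{jl},\xi_{j'l'}\rangle$. This gives the expansion.

On a finite-dimensional subspace of $\mathcal H$ containing all $\xi_{jl}$ and $\eta_{jl}$, write $\G g=\langle x,g\rangle$ with $x$ standard normal. Then $\G(Tg)=\langle T^*x,g\rangle$. The density of $T^*x$ relative to that of $x$ is
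\[|\det T^{-1}|\exp\{\tfrac12\|x\|^2-\tfrac12\|(T^*)^{-1}x\|^2\}.\]
Here $(T^*)^{-1}x=x-\sum\gamma_{jl}\langle x,\eta_{jl}\rangle\xi_{jl}$, and $\det T^{-1}=\prod(1-\gamma_{jl})$ by \eqref{parts}. So this density is $\ell$.
\end{proof}

\subsection{Conditioning on the plot}
\begin{lemma}\label{condition}
Let $h$ be a finite vector of elements of $\mathcal H$, and let $\phi$ be continuous with $\E\phi(\G h)=1$. Suppose that $Y_n\ge0$, $\E Y_n\le1$ and $Y_n=\phi(\G_nh)+o_P(1)$. Then $\E(Y_n\mid\F_n)$ is uniformly integrable and converges in distribution to
\[\int_{\Sym}\phi_0\big(\G\{(\Pi h)\circ O\}\big)\,dO,\qquad\phi_0(x)=\E\phi\{x+\G(h-\Pi h)\}.\]
The convergence holds jointly for finitely many such sequences.
\end{lemma}
\begin{proof}
The $Y_n$ are uniformly integrable, since they are non-negative, have means at most one, and converge in distribution to a variable with mean one. Trigonometric polynomials $\chi$ are dense in $L^1$ of the distribution of $\G h$, and $\E|Y_n-\chi(\G_nh)|\to\E|\phi(\G h)-\chi(\G h)|$. Conditioning and averaging over $\Sym$ are contractions in $L^1$. It is therefore enough to prove, for a single $h\in\mathcal H$ and $g=\Pi h$, that
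\begin{equation}\label{character}
\E(e^{\ii\G_nh}\mid\F_n)-e^{-\|h-g\|^2/2}\int_{\Sym}e^{\ii\G_n(g\circ O)}\,dO\to0\quad\text{in }L^1.
\end{equation}
Indeed, such integrals converge jointly in distribution by the central limit theorem, because $O\mapsto g\circ O$ is continuous in $L^2$ and Riemann sums approximate them uniformly in $n$.

Write $h=g+\bar\nu_A+h'$, an orthogonal sum with $\E(h'\mid z,c)=0$. Changing $g$ by $\epsilon$ in $L^2$ changes each term of \eqref{character} by at most $\epsilon$ in $L^1$. So we may assume that $g$ is a test function with $\E(\nabla_zg\,z^T)=0$. Taylor's formula and the uniform law of large numbers then give, for any $A_n=O_P(n^{-1/2})$,
\begin{equation}\label{insensitive}
\sup_{O\in\Sym}\Big|n^{-1/2}\sum_ig\{O(I+A_n)z_i,c_i\}-\G_n(g\circ O)\Big|=o_P(1).
\end{equation}

\emph{Step 1: the unobserved variables.} Put $s_i^2=\E(h_i'^2\mid z_i,c_i)$. Given all $(z_i,c_i)$, the expectation of $e^{\ii\G_nh'}$ is $\prod_i\{1-s_i^2/(2n)+r_{ni}\}$ with $\sum_i\E|r_{ni}|\to0$. It tends in probability to $e^{-\|h'\|^2/2}$.

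\emph{Step 2: the linear maps.} This is an asymptotic form of the theorem of \citet{basu}. Let $V_n=B_ne^{\ii\G_ng}$, where $B_n$ is $\F_n$-measurable and $|B_n|\le1$. For real $t$, replace every $z_i$ by $(I-tA/\sqrt n)^{-1}z_i$. This leaves $B_n$ unchanged and, by \eqref{insensitive}, changes $V_n$ by $o_P(1)$. By \eqref{taylor}, the density of the transformed sample relative to the original one is
\[\exp\{t\G_n\nu_A-\tfrac12t^2\|\nu_A\|^2+o_P(1)\}.\]
Here we used $\|\nu_A\|^2=\tr A^2-\E\{(Az)^T(\nabla_z\psi)Az\}$, which is \eqref{parts} with $g=\nu_A$. These densities are uniformly integrable. So every subsequential limit $(V,N)$ of $(V_n,\G_n\nu_A)$ satisfies
\[\E(Ve^{tN})=e^{t^2\|\nu_A\|^2/2}\E V\]
for real $t$, and by analyticity for $t=\ii$. Applying Step 1 to $\nu_A-\bar\nu_A$, we obtain
\[\E(V_ne^{\ii\G_n\bar\nu_A})=e^{-\|\bar\nu_A\|^2/2}\E V_n+o(1).\]
Since $B_n$ was arbitrary, the two steps show that $\E(e^{\ii\G_nh}\mid\F_n)-e^{-\|h-g\|^2/2}\E(e^{\ii\G_ng}\mid\F_n)\to0$ in $L^1$.

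\emph{Step 3: the symmetries.} For $O\in\Sym$, replacing each $z_i$ by $Oz_i$ preserves both the plot and the distribution of the labelled points. Hence $\E(e^{\ii\G_ng}\mid\F_n)$ equals the conditional expectation of the integral in \eqref{character}. It remains to show that this integral is within $o_P(1)$ of a bounded $\F_n$-measurable variable.

For orthogonal $O$, let $\varphi_O$ be the characteristic function of $(Oz,c)$. Regard it as an element of $L^2$ with standard normal weight, on which the orthogonal group acts isometrically. The map $O\mapsto\varphi_O$ is continuously differentiable. If its derivative at $I$ vanishes in a direction $A$, then $\varphi_{\exp(tA)}$ is constant in $t$, and $A$ belongs to the Lie algebra of $\Sym$. Every $O$ near $\Sym$ can be written $\exp(A)O'$, with $O'\in\Sym$ and $A$ small and orthogonal to this Lie algebra. Together with compactness, this gives
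\[\operatorname{dist}(O,\Sym)\le C\|\varphi_O-\varphi_I\|.\]
Among the matrices $\tilde Z$ with the same column space as $Z$ and $\tilde Z^T\tilde Z=nI$, choose one whose labelled rows have empirical characteristic function closest to $\varphi_I$. The choice can be made $\F_n$-measurably. The candidate $Z(Z^TZ/n)^{-1/2}$ is at distance $O_P(n^{-1/2})$, and every candidate is an orthogonal transform of it. By the triangle inequality and the last display, the chosen rows are $\tilde z_i=O_n(I+A_n)z_i$ with $O_n\in\Sym$ and $A_n=O_P(n^{-1/2})$. By the invariance of $dO$ and \eqref{insensitive}, the integral in \eqref{character} changes by $o_P(1)$ when $Z$ is replaced by $\tilde Z$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{main}]
By Lemma~\ref{expand}, we may apply Lemma~\ref{condition} to $L_n$, with $h=(\xi,\eta)$. Here $\phi_0(\G\Pi h)$ is the conditional expectation of $\ell(\G)$ given the restriction of $\G$ to $\V$. It is thus the density of the process $g\mapsto\G(Tg)$ on $\V$, which has covariance $\Theta$. This density is
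\[\prod_s\theta_s^{-1/2}\exp\{\tfrac12(1-\theta_s^{-1})(\G g_s)^2\}.\]
Hence $\E(L_n\mid\F_n)$ converges in distribution to $\Lambda$, and by Lemma~\ref{linear} so does $d\hat P_n/dP_n$. As $\Lambda>0$ and $\E\Lambda=1$, Le Cam's first lemma gives mutual contiguity. Uniform integrability gives the limit of the total variation distance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{level}]
For (a), Lemma~\ref{linear} allows us to compute the distribution of the statistic under the measure with density $L_n$. Under that measure, $\G_ng$ tends to $\N(0,\|Tg\|^2)$, by Lemma~\ref{expand} and uniform integrability.

For (b), Jensen's inequality gives $\E\Lambda^{1/(1-q)}<\infty$ when $q<1/\theta_*$. Apply H\"older's inequality to a subsequential joint limit of the test and the likelihood ratio. If $\Sym=\{I\}$ and $\theta_*=\theta_s>1$, the Neyman--Pearson tests attain the optimal power of the limit problem. This is at least the power of the test based on $|\G g_s|$, which is $\alpha^{1/\theta_s+o(1)}$. If $\theta_*=1$, the trivial test has power $\alpha$.
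\end{proof}

\section{Proof of Theorem \ref{dichotomy}}
\begin{proof}
If $\Theta=I$, then $\Lambda=1$ and $\Delta=0$. Conversely, suppose that $\Lambda=1$. Computing $\E(\Lambda e^{\ii t\G g})$ for $g\in\V$ gives
\[\int_{\Sym}\exp\{-\tfrac12t^2\langle g\circ O,\Theta(g\circ O)\rangle\}\,dO=\exp(-\tfrac12t^2\|g\|^2).\]
By uniqueness of Laplace transforms, the quadratic form equals $\|g\|^2$ for almost all $O$, and by continuity for $O=I$. So $\Theta=I$.

If the population is flat, every coefficient $\E(w_l\partial_jg)$ in \eqref{theta} is zero, and $\Theta=I$. Suppose instead that some coefficient is non-zero, for some test function $g\in\V$. The $\eta_{jl}$ are linearly independent by \eqref{parts}. Hence $\|Tg\|^2-\|g\|^2$ is a rational function of $(\sigma_1^2,\dots,\sigma_m^2)$ with a pole along $\sigma_j^2=\sigma_l^2$. It is not identically zero, and $\Delta>0$ wherever it does not vanish.

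It remains to show, for $k\le3$, that the population is flat if all coefficients vanish for all test functions in $\V$. Fix $l\in J'$ and number the plotted coordinates $1,\dots,k$. Then $\Pi\xi_{jl}=0$, so $\E(\xi_{jl}\mid z,c)=\bar\nu_{A_j}$ for some matrices $A_j$. By \eqref{parts},
\[\E(w_l\partial_jg)=\E(\nabla_zg^TA_jz)\]
for quadratic and trigonometric $g(z,c)$. Taking quadratic forms in $z$ and using $\E(w_lz)=0$ shows that each $A_j$ is antisymmetric. Now take $g=\exp\{\ii(t^Tz+s^Tc)\}$, and put $\mu=\E(w_lg)$ and $y=\E(zg)$. Then
\[t_j\mu=t^TA_jy,\qquad j=1,\dots,k.\]
If $\sum_ju_jA_j=0$ for some $u\ne0$, which always happens when $k\le2$, then $(u^Tt)\mu=0$. Otherwise $k=3$, and the equations read $\mu t=B(t\times y)$ for a fixed invertible matrix $B$. Then $(t^TB^{-1}t)\mu=0$. This quadratic form is not identically zero, since an antisymmetric $3\times3$ matrix is singular. In either case $\mu$ vanishes on a dense set of $(t,s)$, and by continuity everywhere. Hence $\E(w_l\mid z,c)=0$.
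\end{proof}

\section{Proof of Theorem \ref{minimax}}
\begin{proof}
For fixed $H$ and $n$, the infimum in the theorem is the deficiency of the experiment $(Q_{n,h})_{h\in H}$ with respect to $(P_{n,h})_{h\in H}$. We use the following theorem \citep{lecam,torgersen}. If the parameter set is finite, and the likelihood ratios with respect to a base measure converge jointly in distribution to limits with mean one, then the experiments converge in deficiency distance to the experiment with those likelihood ratios.

\emph{The limit experiments.} The log-likelihood ratio of $Q_{n,h}$ to $Q_{n,0}$ is $\G_nh-\frac12\|h\|^2+o_P(1)$. In the limit we thus observe the process $\mathbb X(g)=\G g+\langle h,g\rangle$.

Under the perturbed population, the covariance of $z_j$ and $w_l$ is $n^{-1/2}\langle h,\eta_{jl}\rangle+O(1/n)$. First-order perturbation of simple eigenvectors shows that its plotted scores are an invertible linear transform of $z+n^{-1/2}B_nw$, where $(B_n)_{jl}\to b_{jl}\langle h,\eta_{jl}\rangle$. The joint density of this vector and $\omega$, relative to the reference distribution, is
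\[\{1+n^{-1/2}h(z-n^{-1/2}B_nw,w,c)\}\,\frac{f(z-n^{-1/2}B_nw\mid\omega)}{f(z\mid\omega)}.\]
By \eqref{taylor} and \eqref{parts}, the logarithm of the product of $n$ such terms is
\[\G_n(T^*h)-\tfrac12\|T^*h\|^2+o_P(1),\qquad T^*h=h+\sum_{j,l}b_{jl}\langle h,\eta_{jl}\rangle\xi_{jl}.\]
By Lemma~\ref{condition}, the ratios $dP_{n,h}/dP_n$ converge jointly to $\exp\{\G(\Pi T^*h)-\frac12\|\Pi T^*h\|^2\}$. The second limit experiment is thus $\N(\Pi T^*h,I)$ on any finite-dimensional space $\V_0\subset\V$ containing the $\Pi T^*h$, $h\in H$. We choose $\V_0$ to contain the $g_s$ as well. By the triangle inequality, the deficiencies converge to the deficiency between the two Gaussian experiments.

What remains is a classical comparison of normal shifts \citep{torgersen}, which also arises in sample amplification \citep{axelrod}. We include it for completeness. Let $\Delta_+$ denote the right side of the theorem.

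\emph{Upper bound.} On $\V_0$, the process $g\mapsto\mathbb X(Tg)$ has distribution $\N(\Pi T^*h,\Theta)$. For each $s$ with $\theta_s<1$, add independent normal noise of variance $1-\theta_s$ along $g_s$. The result is at distance $\Delta_+$ from $\N(\Pi T^*h,I)$ for every $h$.

\emph{Lower bound.} Keep only the indices with $\theta_s>1$, and let $\Theta_+$ be the diagonal matrix of these values. If there are none, there is nothing to prove. Consider $h_a=\sum_sa_sTg_s/\theta_s$. These are functions of $(z,w,c)$, and hence $L^2$ limits of test functions. Since normal shifts are continuous in total variation, we may use them as elements of $H$. As $\Pi T^*h_a=\sum_sa_sg_s$ and $\langle Tg_s,Tg_{s'}\rangle=\theta_s\delta_{ss'}$, the problem reduces by sufficiency to turning an observation from $\N(a,\Theta_+)$ into an output $Y$ with distribution close to $\N(a,I)$.

Let $\mathcal C$ be the centred ellipsoid on which the density of $\N(0,I)$ exceeds that of $\N(0,\Theta_+)$, so that
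\[\Delta_+=\N(0,I)(\mathcal C)-\N(0,\Theta_+)(\mathcal C).\]
Give $a$ the prior $\N(0,t\Theta_+)$. The posterior is normal with covariance $t\Theta_+/(1+t)$. A centred normal distribution gives no more mass to a translate of $\mathcal C$ than to $\mathcal C$ itself \citep{anderson}. Hence, for every rule,
\[P(Y-a\in\mathcal C)\le\N\{0,t\Theta_+/(1+t)\}(\mathcal C).\]
Given $\epsilon>0$, it follows for large $t$ that the prior average of the distance between the distribution of $Y$ and $\N(a,I)$ is at least $\Delta_+-\epsilon$. This distance is bounded by one and Lipschitz in $a$, uniformly over rules. Its maximum over a sufficiently fine finite net of a sufficiently large ball is therefore at least $\Delta_+-2\epsilon$, for every rule.
\end{proof}

\end{document}
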